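# On exact subsampling without asymptotic normality for low-dimensional log-concave regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for exact subsampling on $n$ data points mostly require a smooth likelihood and a nearly Gaussian posterior. We remove both requirements for regression models with $d$ parameters, a log-concave prior, and losses that are convex in the linear predictor. The data are arbitrary, and the losses may be non-differentiable or infinite. Given an approximate posterior mode with a dual certificate, our algorithm indexes the data in $2^{O(d)}nL^{O(1)}$ expected operations of real arithmetic, where $L$ is the logarithm of the product of $n$ and a condition number. It then produces exact, independent posterior draws at an expected cost of $2^{O(d)}L^2$ each. For polynomial condition numbers, a draw thus has polylogarithmic cost in fixed dimension, and costs $n^{o(1)}$ whenever $d=o(\log n)$. We also prove two lower bounds. No summary of $n^{o(1)}$ bits can replace the index, even for $d=2$. Samplers that rely, as ours does, on polynomially many bounds for groups of observations need linear cost per draw on some datasets once $d\ge C\log n$.

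## 1 Introduction

On a tall dataset, each iteration of the Metropolis-Hastings (MH) algorithm evaluates $n$ likelihood terms. Bardenet, Doucet and Holmes (2017) showed that subsampling with Taylor proxies can avoid most of these evaluations. They also noted that their largest gains occurred when the Bernstein-von Mises approximation was already excellent, so that sampling was hardly needed. They asked for subsampling methods that work when this approximation is poor, or when it is hard to compute, as with the non-differentiable criteria of Chernozhukov and Hong (2003).

We answer this question for log-concave regression in dimension $d=o(\log n)$, with polynomially bounded condition number. Once an approximate mode and its dual certificate are known, $N$ exact and independent posterior draws cost
$$n^{o(1)}(n+N)$$
expected operations, on every dataset. Since the draws are independent, no mixing time has to be added to this cost.

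The method replaces the proxy with an index of the data. We split each loss into layers, each supported on a half-space of the parameter space. At each of logarithmically many scales, we group half-spaces whose distances to any plausible parameter agree up to a small relative error. The main mathematical step is a packing inequality: on average, a random parameter is close to only $2^{O(d)}$ groups per scale, however many groups there are. The remaining groups can be skipped without error.

Section 2 describes the setting and states the theorem. Section 3 reviews earlier approaches and shows that small summaries cannot achieve the same guarantee. Section 4 presents the sampler, and Section 5 examines the role of the dimension. Longer proofs are in the appendices.

## 2 Log-concave regression and tall data

### 2.1 Bayesian inference

Let $n\ge2$ and let $a_1,\dots,a_n\in\mathbb R^d$ be nonzero covariates. We consider proper posterior densities
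$$\pi(\theta)\propto\exp\Big(-\varphi_0(\theta)-\sum_{i=1}^n\varphi_i(a_i^T\theta)\Big).$$
The functions $\varphi_i$ are convex and lower semicontinuous, with values in $(-\infty,\infty]$. The prior is represented by $\varphi_0$, and the $i$th response is absorbed into $\varphi_i$.

Subtract an affine minorant from each $\varphi_i$, in such a way that the subtracted terms sum to a constant in $\theta$. Then
$$\pi\propto e^{-V},\qquad V=U_0+\sum_{i=1}^nU_i,\qquad U_i\ge0,\tag{1}$$
where each $U_i$ is convex and, for $i\geq 1$, depends only on $a_i^T\theta$.

**Assumption A.** After a translation of $\theta$, we are given a representation (1) and radii $0<r\le R$ such that $V(\theta)\le1$ for $\|\theta\|\le r$ and $V(\theta)>2$ for $\|\theta\|>R$.

Such a representation always exists. At a mode, choose subgradients that sum to zero and subtract the corresponding tangents. Then $\min V=0$, the set $\{V\le1\}$ has an interior point, and $\{V\le2\}$ is bounded. Assumption A therefore asks only that the convex optimization problem has been solved approximately, in primal and dual form. We do not count the cost of that step. We call $R/r$ the condition number and put
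$$L=\log_2(nR/r).$$

### 2.2 Running examples

In *logistic regression*, $\varphi_i(z)=\log(1+e^{-t_iz})$ with $t_i=\pm1$. For separable data with large covariates, the posterior resembles the prior truncated to a cone. In *quantile regression*, $\varphi_i$ is piecewise linear, so its Hessian carries no information. In *regression with one-sided or bounded errors*, $\varphi_i$ takes infinite values, and the posterior need not become Gaussian as $n$ grows. The last case includes uniform distributions on polytopes and linearly truncated Gaussians.

### 2.3 The main result

We charge unit cost for real arithmetic, comparisons, integer parts, exponentials, logarithms, uniform variates, memory accesses and evaluations of one $\varphi_i$. Preprocessing also asks $O(n\log n)$ times for the endpoints of a sublevel interval of some $U_i$, viewed as a function of $a_i^T\theta$. We charge unit cost for these one-dimensional problems too. All implicit constants are absolute.

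**Theorem 2.1.** *In the setting of Section 2.1, under Assumption A, there is a randomized algorithm with the following properties.*

1. *Its preprocessing takes $2^{O(d)}nL^{O(1)}$ expected operations.*
2. *Conditionally on any outcome of the preprocessing, it generates independent draws with law exactly $\pi$.*
3. *Each draw takes $2^{O(d)}L^2$ operations, in expectation over the preprocessing and the draw.*

## 3 Existing approaches

### 3.1 Subsampling with proxies

Firefly Monte Carlo (Maclaurin and Adams, 2014) evaluates only those observations for which a lower bound on the likelihood is insufficient. The Zig-Zag sampler (Bierkens et al., 2019), Scalable MH (Cornish et al., 2019) and TunaMH (Zhang et al., 2020) use Poisson subsampling with bounds on derivatives or increments. These methods are exact. Where their cost per effective sample is known to be sublinear, the analysis relies on smoothness and posterior concentration.

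Approximate methods include polynomial summaries (Huggins et al., 2017) and control variates built from clusters of observations (Quiroz et al., 2019). Zhao and Tang (2026) treat non-smooth losses, including non-convex ones. They approximate the untempered posterior with minibatches of size at least of order $\sqrt n$, assuming a unique population minimizer with a positive definite Hessian.

Johndrow et al. (2020) prove lower bounds for subsampling chains that use a fixed number of summary statistics. For exact independent draws on arbitrary data, small summaries face the following elementary obstruction.

**Proposition 3.1.** *Let $d=2$, let the prior be uniform on the unit disc, and let each observation impose a half-plane constraint. Suppose that a sampler computes a summary of $S$ bits, with $2\le S\le n/20$. Each draw is exact given the summary, and uses only the summary, fresh randomness and reads of observations in their original positions. Then, on some dataset, a draw reads at least $cn/(S^3\log S)$ observations on average, where $c>0$ is absolute.*

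The proof is in Appendix D. It allows the summary to be any function of the data.

### 3.2 Geometric data structures

With hard constraints, evaluating the likelihood means testing membership in a polytope. Mangoubi and Vishnoi (2019) skip distant constraints along a random walk, but their cost per draw remains at least linear in $n$. With near-linear storage, the classical worst-case query time is about $n^{1-1/\lfloor d/2\rfloor}$ for fixed $d\ge4$ (Matoušek, 1992). Under the strong exponential time hypothesis, testing $n$ given points against $n$ half-spaces takes $n^{2-o(1)}$ time already in dimension $2^{O(\log^*n)}$ (Chen, 2018). We will therefore have to exploit the randomness of a sampler's queries.

The closest geometric work concerns cap coverings (Bárány and Larman, 1988; Arya et al., 2023) and approximate membership through hierarchies of Macbeath regions or Hilbert-metric nets (Arya et al., 2017; Abdelkader and Mount, 2018). These hierarchies use storage of order $\varepsilon^{-(d-1)/2}$ at accuracy $\varepsilon$. Making a full likelihood evaluation sufficiently rare would require $\varepsilon\approx1/n$. We use related geometry, but we place the nets on the observations and bound the average number of net points that a query meets.

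## 4 An exact sampler based on an index

### 4.1 From losses to weighted half-spaces

For $i\ge1$, put $\tau_{ik}=2^k(U_i(0)+1/n)$. Let $k_i$ be the first $k\ge0$ with $\tau_{ik}\ge1$. Then
$$U_i=\min(U_i,\tau_{i0})+\sum_{k<k_i}\min\big((U_i-\tau_{ik})_+,\tau_{ik}\big)+(U_i-\tau_{ik_i})_+.$$
We call these terms the *base*, the *bounded layers* and the *top layer*. Their weights are $\tau_{i0}$, $\tau_{ik}$ and $1$, respectively. The bases have total weight at most $2$.

A layer vanishes outside $\{U_i>\tau_{ik}\}$, which consists of at most two disjoint open half-spaces. Split the layer accordingly. This gives a family $H$ of at most
$$M=2n(\lceil\log_2n\rceil+1)$$
half-spaces $h$, counted with multiplicity. Each has a weight $w_h\le1$ and a function $g_h\geq0$ that vanishes outside it. Summing a geometric series for each $i$ gives
$$V=U_0+\sum_i\min(U_i,\tau_{i0})+\sum_{h\in H}g_h,\qquad\sum_{h\ni\theta}w_h\le2V(\theta).\tag{2}$$
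By convexity, $U_i\le U_i(0)+1/n$ on the ball of radius $r/n$. Hence $h=\{\theta:\alpha_h^T\theta>1\}$ for some $\alpha_h$ with $\|\alpha_h\|\le n/r$.

### 4.2 The proposal distribution

**Lemma 4.1.** *In $2^{O(d)}nL^{O(1)}$ operations, one can compute a polytope $Q\supset\{V\le d+1\}$ with $2^{O(d)}$ vertices, diameter at most $2^{O(d)}R$, and volume at most $2^{O(d)}\operatorname{vol}\{V\le d+1\}$. Sampling uniformly from $Q$ and evaluating its gauge $\|\theta\|_Q=\inf\{t>0:\theta\in tQ\}$ take $2^{O(d)}$ expected operations.*

This follows from known results; see Appendix A. We draw $x=(y,u)$ uniformly from $K_0=Q\times[0,1]$ and propose $\theta=y/u$. Since $dy=u^d\,d\theta$, the proposal density is
$$\frac{\max(1,\|\theta\|_Q)^{-(d+1)}}{(d+1)\operatorname{vol}Q}.\tag{3}$$
Define the *slack* $s_h(x)=u-\alpha_h^Ty$. Then $\theta\in h$ exactly when $s_h(x)<0$. All slacks equal $1$ at $o=(0,1)\in K_0$.

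### 4.3 A packing inequality

The Thompson distance between positive affine functions on a convex body $K$ is
$$\rho_K(f,g)=\sup_K|\log(f/g)|.$$

**Proposition 4.2.** *Let $K\subset\mathbb R^p$ be a convex body and let $0<\sigma\le1$. Let $\mathcal F$ be a family of affine functions, each at least $1$ on $K$, with pairwise distances at least $\sigma$. Then, for an absolute constant $C$,*
$$\sum_{f\in\mathcal F}\int_Kf(x)^{-(p+1)}\,dx\le(C/\sigma)^{p+1}\operatorname{vol}K.$$

The proof is in Appendix B. In particular, at a uniform point of $K$, the expected number of $f\in\mathcal F$ with $f\le4$ is at most $(4C/\sigma)^{p+1}$. Averaging is essential: at the apex of a cone, this number can be arbitrarily large.

### 4.4 The index

Fix $\eta=10^{-4}$. Let $\varepsilon_0$ be the smallest power of two above $\eta^{-1}\max_h\sup_{K_0}|s_h|$, and set
$$\varepsilon_j=2^{-j}\varepsilon_0,\qquad f_h^j=2+s_h/\varepsilon_j.$$
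Thus $f_h^{j+1}=2f_h^j-2$, and $\theta\in h$ exactly when $f_h^j(x)<2$. Let $J$ be the first level with $\varepsilon_J\le1/(2(d+1)M)$. Then $J=O(d+L)$.

At level $j\le J$, a set $H_j\subset H$ is partitioned into *nodes*. Each node $v$ has a centre $c(v)\in v$. Level $0$ consists of the single node $H$, called the root, with an arbitrary centre. A node is *heavy* if its total weight exceeds $4\log n$. Some heavy nodes are declared *internal*, and all other nodes are *leaves*.

The set $H_{j+1}$ is the union of the internal nodes of level $j$. The *children* of an internal node are the nodes of the next level that intersect it. A node can have several parents, but the leaves partition $H$.

A node $v$ with centre $c$ also stores a subset $B_v\subset v$ of size at most $4^d$ such that
$$\max_{h\in v}|s_h(x)-s_c(x)|\le4\max_{h\in B_v}|s_h(x)-s_c(x)|\quad\text{for all }x.\tag{4}$$
Appendix A constructs it in $2^{O(d)}|v|$ operations.

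> **Query$(x)$.** Begin by visiting the root. Process the levels in increasing order. For each visited node $v$ of level $j$, with centre $c$:
>
> 1. If $4\max_{h\in B_v}|f_h^j(x)-f_c^j(x)|>f_c^j(x)/10$, return FAIL.
> 2. If $v$ is heavy and $f_c^j(x)<1.8$, return FAR.
> 3. If $v$ is a leaf and $f_c^j(x)\le3$, add it to the output list.
> 4. If $v$ is internal and $f_c^j(x)\le4$, mark its children as visited.
>
> After the last level, return the list.

The levels are built in turn, using random queries to estimate Thompson distances. Each $h\in H_j$ keeps a list $\mathcal N_j(h)$ of nearby nodes, as in the net hierarchies of Har-Peled and Mendel (2006). Initially this list contains only the root. The integer $q=2^{O(d)}L$ is fixed in Appendix C.

> **Building level $j+1$, for $j<J$.**
>
> 1. Draw $2qM$ fresh uniform points of $K_0$. Run their queries through Steps 1–2 of level $j$, discarding those that return FAIL or FAR.
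> 2. Declare a heavy node $v$ internal if at least $q$ remaining points visit it with $f^j_{c(v)}\le3$. Let $X_v$ be the first $q$ remaining points that visit it with $f^j_{c(v)}\le4$. For $h\in v$ and $h'\in H_{j+1}$, define $\Delta_{j+1}(h,h')=\max_{X_v}|f_h^{j+1}-f_{h'}^{j+1}|$.
> 3. Process $H_{j+1}$ in any order. Compare each $h$ with the new centres $c$ already chosen from nodes in $\mathcal N_j(h)$. If one has $\Delta_{j+1}(h,c)\le\eta$, put $h$ in its node. Otherwise make $h$ the centre of a new node.
> 4. Let $\mathcal N_{j+1}(h)$ consist of those children $v'$ of nodes in $\mathcal N_j(h)$ that satisfy $\Delta_{j+1}(h,c(v'))\le500\eta$. Compute $B_{v'}$ for every new node.

All nodes of level $J$ are leaves.

**Proposition 4.3.** *The index is built in $2^{O(d)}nL^4$ expected operations and has the following properties.*

1. *For every outcome of the construction, the answer FAR implies $V(\theta)>2\log n$. If a list is returned, its leaves contain every $h\ni\theta$. Every query takes at most $2^{O(d)}LM$ operations.*
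2. *With probability at least $1-1/M$ over the construction, no query in $K_0$ returns FAIL. On the same event, a uniform query takes $2^{O(d)}L$ expected operations and returns leaves of expected total weight $2^{O(d)}L^2$.*

The proof is in Appendix C.

### 4.5 The acceptance decision

Suppose that a query returns a list. For $0<\beta\le1$, we can then flip a coin with success probability $e^{-\beta V(\theta)}$.

First evaluate $U_0$ and the listed top layers, and flip a coin for their contribution. For the bases and the listed bounded layers, use Poisson thinning (Fukui and Todo, 2009; Cornish et al., 2019). Draw a Poisson number of terms, with mean equal to their total weight, choosing terms in proportion to their weights. A selected term with value $g$ and weight $w$ causes failure with probability $\beta g/w\le1$.

By (2) and Proposition 4.3(1), the overall success probability is $e^{-\beta V(\theta)}$. We keep one alias table for the bases and one for each leaf. The expected cost of a flip is then $O(d)$ times one plus the number and total weight of the listed leaves.

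We also use a Bernoulli factory: coins of unknown probability $p\le1/4$ yield a coin of probability $2p$ with $O(1)$ expected flips and operations (Huber, 2016).

> **Sampler.** Repeat the following steps until a proposal is accepted.
>
> 1. Draw $x=(y,u)$ uniformly from $K_0$. Set $\theta=y/u$ and $A=(\max(1,\|\theta\|_Q)/4)^{d+1}$. Run Query$(x)$.
> 2. On FAIL, compute $V(\theta)$ and accept with probability $Ae^{-V(\theta)}$.
> 3. On FAR, reject with probability $1-1/n$. Otherwise compute $V(\theta)$ and accept with probability $nAe^{-V(\theta)}$.
> 4. On a list with $A\le1$, accept if independent coins of probabilities $A$ and $e^{-V(\theta)}$ both succeed.
> 5. On a list with $A>1$, set $k=\lceil\log_2A\rceil$. Flip one coin of probability $A2^{-k}$ and $k$ coins of probability $2e^{-V(\theta)/k}$, stopping at the first failure. Accept if all succeed.

*Proof of Theorem 2.1.* We first check that the probabilities are valid. Since $V(0)\le1$ and $V>d+1$ outside $Q$, convexity gives $V(\theta)\ge d\|\theta\|_Q$ whenever $\|\theta\|_Q>1$. If $A>1$, then $V(\theta)\ge4$. The inequality $\log t\le t/e$ then gives
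$$\log A\le\frac{2d\|\theta\|_Q}{4e}\le\frac{V(\theta)}5.$$
Hence $k\le0.54\,V(\theta)$ and $e^{-V(\theta)/k}\le1/4$. Step 5 is therefore valid and uses $O(1)$ coins in expectation. In all cases $Ae^{-V}\le e^{-V/2}$, which is at most $1/n$ on FAR.

Whatever the index, $\theta$ is accepted with probability $Ae^{-V(\theta)}$. Multiplying by (3) gives
$$\frac{e^{-V(\theta)}}{4^{d+1}(d+1)\operatorname{vol}Q}.$$
Accepted proposals are thus independent with law $\pi$. Moreover $\int e^{-V}\ge e^{-(d+1)}\operatorname{vol}\{V\le d+1\}$, so the acceptance rate is at least $2^{-O(d)}$.

On the event of Proposition 4.3(2), a proposal has expected cost $2^{O(d)}L^2$. The complementary event has probability at most $1/M$, and there the expected cost is at most $2^{O(d)}LM$. Wald's identity gives the cost per draw. Lemma 4.1 and Proposition 4.3 give the preprocessing cost. ∎

## 5 The role of the dimension

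The factor $2^{O(d)}$ exhausts the gain when $d$ is a large multiple of $\log n$. This limitation is shared by all samplers of the following type.

Take $a_i\in\{\pm1\}^d$ and $b=\sqrt{2d\log(2n)}$. Let $\pi$ be the standard Gaussian conditioned on $a_i^T\theta\le b$ for all $i$. A *decoding rule*, fixed before the data, assigns a Borel set $G_\omega\subset\mathbb R^d$ to each nonempty binary string $\omega$. The string *clears* observation $i$ at $\theta$ if
$$\theta\in G_\omega\subset\{\theta':a_i^T\theta'\le b\}.$$
A *group-bounding sampler* stores strings computed from the data in any way. Before it outputs $\theta$, it reads stored strings so that every observation is cleared at $\theta$ by at least one of them. Our sampler has this form: its strings describe node tests and individual observations.

**Proposition 5.1.** *There are absolute constants $c,C>0$ such that the following holds when $d\ge C\log n$. For every decoding rule, there is a dataset on which every exact group-bounding sampler with at most $e^{cd}$ stored strings reads at least $cnd$ bits per draw on average.*

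The proof is in Appendix E. The dataset itself occupies $nd$ bits, so such a sampler saves at most a constant factor over reading everything. The proposition does not cover arbitrary data structures or approximate samplers.

## 6 Discussion

For log-concave regression in low dimension, sublinear cost per exact independent draw requires neither smoothness nor approximate Gaussianity, and no assumption on how the data were generated. It does require more than a small proxy, by Proposition 3.1.

The result is theoretical. The constant in $2^{O(d)}$ is large, the analysis uses exact real arithmetic, and we report no experiments. Since exactness rests only on the check in Step 1 of the query, an implementation could use a cheaper clustering heuristic without introducing bias.

Our proof uses convexity and the dependence of each likelihood term on a single linear predictor. It does not cover mixtures, or non-convex criteria such as censored quantile regression. We also do not know whether a different kind of index can give sublinear cost on every dataset when $d$ is much larger than $\log n$.

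## Appendix A: proof of Lemma 4.1 and construction of $B_v$

Let $T=\{V\le d+1\}$. By Assumption A and convexity, $T$ lies between the centred balls of radii $r$ and $dR$. Membership costs $O(nd)$.

Given a membership oracle for such a body, the algorithm of Dadush and Vempala (2013) finds a centred ellipsoid $E$ such that each of $T$ and $E$ is covered by $2^{O(d)}$ translates of the other. It uses $2^{O(d)}L^{O(1)}$ operations and oracle calls.

Let $P\subset E$ be the linear image of a cube inscribed in a ball, so that $\operatorname{vol}P\ge2^{-O(d)}\operatorname{vol}E$. The covering property gives
$$\operatorname{vol}(T+6P)\le2^{O(d)}\min(\operatorname{vol}T,\operatorname{vol}P),\qquad\operatorname{diam}P\le2^{O(d)}R.$$
Tile space by lattice translates $z+P$. The ellipsoid method computes $\min_{y\in T}\|z-y\|_P$ to within $1/2$ with $(dL)^{O(1)}$ operations and oracle calls (Grötschel et al., 1988, Chapter 4).

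Search through adjacent tiles from the origin, retaining those with computed distance at most $9/2$. The retained tiles cover $T+3P$ and lie in $T+6P$, so there are $2^{O(d)}$ of them. Let $Q$ be the convex hull of those with computed distance at most $3/2$. Then $T\subset Q\subset T+3P$.

The gauge of $Q$ is the value of a linear program with $d$ variables and $2^{O(d)}$ constraints. This takes $2^{O(d)}$ expected operations (Matoušek et al., 1996). Rejection from the retained tiles samples $Q$ uniformly at the same cost. ∎

For (4), we use the tensor-power argument of Barvinok (2014). The polynomials $(s_h-s_c)^d$, $h\in v$, are homogeneous of degree $d$ in $y\in\mathbb R^d$. They span a space of dimension $m\le\binom{2d-1}{d}\le4^d/2$. The barycentric spanner algorithm of Awerbuch and Kleinberg (2008) selects $m$ of them in $m^{O(1)}|v|$ operations, so that each of the others is a linear combination of these with coefficients in $[-2,2]$. Let $B_v$ index the selected polynomials. Taking $d$th roots gives (4), since $2m\le4^d$.

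## Appendix B: proof of Proposition 4.2

Put $m=p+1$ and $\Gamma=\{t(x,1):t\ge0,\ x\in K\}\subset\mathbb R^m$. Identify affine functions on $K$ with linear forms on $\mathbb R^m$, and write $\mathbf1$ for the constant function. For $f>0$ on $K$, define
$$\Phi(f)=\int_\Gamma e^{-f(z)}\,dz=p!\int_Kf^{-m}.$$
We must show that $\sum_{\mathcal F}\Phi(f)\le(C/\sigma)^m\Phi(\mathbf1)$.

**From the sum to an integral.** The body $S_f=\{z\in\Gamma:f(z)\le1\}$ contains the origin and has volume $\Phi(f)/m!$. The polar of $\operatorname{conv}(S_f\cup-S_f)$ is
$$D_f=\{g:|g|\le f\text{ on }K\}.$$
We use two classical inequalities for convex bodies in $\mathbb R^m$:

- $\operatorname{vol}(S-S)\le4^m\operatorname{vol}S$ (Rogers and Shephard, 1957).
- $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge c^m/m!$ for symmetric $D$ and an absolute $c>0$ (Bourgain and Milman, 1987).

Since $\operatorname{conv}(S_f\cup-S_f)\subset S_f-S_f$, they give $\operatorname{vol}D_f\ge(c/4)^m/\Phi(f)$.

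Every $g\in f+(\sigma/8)D_f$ is within distance $\sigma/4$ of $f$. These sets are therefore disjoint as $f$ ranges over $\mathcal F$. Such a $g$ also satisfies $\mathbf1/2\le g\le2f$ on $K$, so $\Phi(g)\ge2^{-m}\Phi(f)$. Integrating $\Phi^2$ over the disjoint sets yields
$$\sum_{f\in\mathcal F}\Phi(f)\le\Big(\frac{128}{c\sigma}\Big)^m\int_{g\ge\mathbf1/2}\Phi(g)^2\,dg.\tag{5}$$

**Bounding the integral.** We change variables by the gradient of the logarithmic Laplace transform, a map used on cones by Klartag (2018). The probability density $e^{-g}/\Phi(g)$ on $\Gamma$ has mean and covariance
$$z(g)=-\nabla\log\Phi(g),\qquad\Sigma(g)=\nabla^2\log\Phi(g)\succ0.$$
Thus $g\mapsto z(g)$ is injective, with absolute Jacobian $\det\Sigma(g)$.

Under this density, the value of $g$ has a Gamma law with shape $m$. Hence $g(z(g))=m$, and the entropy of the density is $m+\log\Phi(g)$. Gaussians maximize entropy at a given covariance, so
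$$\Phi(g)^2\le(2\pi/e)^m\det\Sigma(g).$$
If $g\ge\mathbf1/2$, then $\mathbf1(z(g))\le2m$, that is, $z(g)\in2mS_{\mathbf1}$. Consequently
$$\int_{g\ge\mathbf1/2}\Phi(g)^2\,dg\le(2\pi/e)^m\frac{(2m)^m}{m!}\Phi(\mathbf1)\le(4\pi)^m\Phi(\mathbf1).$$
Together with (5), this proves the proposition. ∎

## Appendix C: proof of Proposition 4.3

### C.1 Properties that always hold

If a node passes Step 1 of the query, (4) gives $|f_h^j(x)-f_c^j(x)|\le f_c^j(x)/10$ for all its members. If it then triggers FAR, every member has $f_h^j(x)<1.98$ and thus contains $\theta$. By (2), $2V(\theta)>4\log n$.

Suppose that a list is returned and that $\theta\in h$. Whenever the node containing $h$ is visited, its centre satisfies $f_c^j(x)<2/0.9<3$. Either this node is a leaf and is listed, or the next node containing $h$ is visited. Induction from the root shows that the leaf containing $h$ is listed.

Each level has at most $M$ nodes and $M$ parent-child edges. This gives the worst-case query cost and proves part 1.

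### C.2 Two auxiliary lemmas

Let $K\subset\mathbb R^p$ be a convex body; we will take $p=d+1$. For affine $g$ and positive affine $f$, write $\|g\|_f=\sup_K|g|/f$.

**Lemma C.1.** *A $\rho_K$-ball of radius $2$ contains at most $(1+2e^4/\sigma)^{p+1}$ functions with pairwise distances at least $\sigma$.*

*Proof.* Let $f$ be the centre. In the norm $\|\cdot\|_f$, the functions are within $e^2$ of $f$. They are also $e^{-2}\sigma$ apart, because $|s-t|\ge\min(s,t)|\log(s/t)|$. Compare volumes in dimension $p+1$. ∎

**Lemma C.2.** *Suppose $1\le\min_Kf\le3$. Let $X$ consist of $q\ge C4^p(p^2+\log(1/\delta))$ independent uniform points of $K'=K\cap\{f\le4\}$, for a large absolute constant $C$. With probability at least $1-\delta$, every affine $g$ satisfies*
$$\tfrac14\|g\|_f\le\max_X|g|\le4\|g\|_f.$$

*Proof.* The upper bound is immediate. For the lower bound, choose $x_0\in K$ with $f(x_0)\le3$. For $x\in K$, the point $x'=x_0+(x-x_0)/f(x)$ lies in $K'$, and
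$$g(x)/f(x)=g(x')-(1-1/f(x))\,g(x_0).$$
Hence $\|g\|_f\le2\sup_{K'}|g|$.

Changing the sign of $g$ if needed, suppose this supremum equals $g(z)$, with $z\in K'$. Then $g\ge g(z)/2$ on $\frac34z+\frac14K'$, which has relative volume $4^{-p}$. Half-spaces have VC dimension $p+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $1-\delta$, the sample meets every half-space of relative volume at least $4^{-p}$. ∎

### C.3 The geometry of the levels

Define
$$K_{j+1}=\{x\in K_j:f^j_{c(v)}(x)\ge1.8\text{ for all heavy nodes }v\text{ of level }j\}.$$
Each $K_j$ is a convex body, since it contains a neighbourhood of $o$ in $K_0$. Write $\rho_j(h,h')=\rho_{K_j}(f_h^j,f_{h'}^j)$. We establish three properties by induction.

- **(a)** Every $h\in H_j$ has $f_h^j\ge1$ on $K_j$.
- **(b)** Members are within $\rho_j$-distance $20\eta$ of their centre. Distinct centres are more than $\eta/20$ apart.
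- **(c)** A query survives the levels before $j$ exactly when $x\in K_j$. It then visits every node of level $j$ with $f^j_{c(v)}(x)\le4$.

They hold at level $0$, where all $f_h^0$ take values in $[2-\eta,2+\eta]$. Suppose they hold through level $j$. Since $4(e^{20\eta}-1)<1/10$, no query fails at level $j$. By (c), the queries that survive this level are exactly those in $K_{j+1}$.

**The random choices.** The body $K_{j+1}$ is determined before the next sample is drawn. We require two events for each heavy node $v$ of level $j<J$, with centre $c$:

1. If $K_{j+1}\cap\{f_c^j\le3\}$ has volume at least $\operatorname{vol}K_0/M$, then $v$ is declared internal.
2. If $v$ is internal, then $X_v$ satisfies the conclusion of Lemma C.2 for $K_{j+1}$ and $f_c^j$.

The first fails with probability at most $e^{-q/4}$, by a Chernoff bound. For the second, extend the sample to an infinite sequence. Its first $q$ points in $K_{j+1}\cap\{f_c^j\le4\}$ are independent and uniform, and they equal $X_v$ when $v$ is internal. This event therefore fails with probability at most $\delta$.

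Take $\delta=1/(2(J+1)M^2)$, and take $q=2^{O(d)}L$ large enough for Lemma C.2 and for $e^{-q/4}\le\delta$. The total probability of a failure over all levels is then at most $1/M$. Assume that none occurs.

**Properties (a) and (c).** Let $h$ belong to an internal node with centre $c$. On $K_{j+1}$ we have $f_c^j\ge1.8$ and $|f_h^j-f_c^j|\le f_c^j/10$. Since $f_h^{j+1}=2f_h^j-2$,
$$1\le0.68f_c^j\le f_h^{j+1}\le2.2f_c^j\quad\text{on }K_{j+1}.\tag{6}$$
This proves (a). If $h$ is a new centre and $f_h^{j+1}(x)\le4$ at some $x\in K_{j+1}$, then $f_h^j(x)\le3$ and $f_c^j(x)<4$. The node with centre $c$ is therefore visited, and so are its children. This proves (c).

**Accuracy of the estimated distances.** By Lemma C.2 and (6), $\Delta_{j+1}(h,h')$ is within a factor $10$ of $\sup_{K_{j+1}}|1-f_{h'}^{j+1}/f_h^{j+1}|$. Thus
$$\rho_{j+1}\le1\ \Rightarrow\ \Delta_{j+1}\le20\rho_{j+1},\qquad\Delta_{j+1}\le\tfrac1{20}\ \Rightarrow\ \rho_{j+1}\le20\Delta_{j+1}.\tag{7}$$
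The second implication gives the radius bound in (b).

**Comparison between levels.** We claim that
$$\rho_i(h,h')\le4\rho_{j+1}(h,h')\quad\text{for }i\le j\text{ and }h,h'\in H_{j+1}.\tag{8}$$
For $x\in K_i$, put
$$t=\frac{1+0.4\varepsilon_{j+1}}{1+\varepsilon_i}\in(0,1),\qquad x'=(1-t)o+tx,\qquad\gamma=\frac{t\varepsilon_i}{\varepsilon_{j+1}}\ge0.4.$$
Because all slacks equal $1$ at $o$, every $h\in H_i$ satisfies
$$f_h^{j+1}(x')=1.6+\gamma\big(f_h^i(x)-1\big).$$
By (a), this is at least $1.6$. Hence $s_h(x')\ge-0.4\varepsilon_{j+1}\ge-0.2\varepsilon_l$ for all $l\le j$. The point $x'\in K_i$ thus satisfies every constraint added at levels $i,\dots,j$, and lies in $K_{j+1}$.

For $z\ge1$, the derivative of $\log(1.6+\gamma(z-1))$ with respect to $\log z$ is at least $z/(z+3)\ge1/4$. Taking the supremum over $x$ proves (8).

**Separation of the centres.** Suppose that $h,h'\in H_{j+1}$ and $\rho_{j+1}(h,h')\le\eta/20$. We show that, for every $i\le j$, the level-$i$ node $v_i$ containing $h'$ belongs to $\mathcal N_i(h)$.

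This holds for the root. For $i\ge1$, the node $v_i$ is a child of $v_{i-1}$. By (8) and (b), $\rho_i(h,c(v_i))\le21\eta$. By (7) at level $i$, $\Delta_i(h,c(v_i))\le420\eta$, so $v_i$ is retained.

If $h'$ was chosen as a new centre before $h$ was processed, the two were therefore compared. By (7), $\Delta_{j+1}(h,h')\le\eta$, so $h$ did not become a centre. This completes (b) and the induction.

### C.4 Costs

Continue to assume that all the required events hold. By (6) and (b), the centres of the children of $v$ are within $\rho_{j+1}$-distance $2$ of $c(v)$. By (7), the centres of nodes in $\mathcal N_{j+1}(h)$ are within distance $1$ of $h$. Lemma C.1 bounds both numbers by $2^{O(d)}$.

Apply Proposition 4.2 to the centres of level $j$. For $x$ uniform in $K_0$,
$$\mathbb E\,\#\{v\text{ of level }j:x\in K_j,\ f^j_{c(v)}(x)\le4\}\le2^{O(d)}.\tag{9}$$
Only the children of these nodes can be visited at the next level. Each visit costs $2^{O(d)}$, so a query has expected cost $2^{O(d)}(J+1)=2^{O(d)}L$. By (9), leaves that are not heavy contribute expected weight $2^{O(d)}L\log n$.

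A heavy leaf of level $j<J$ is returned with probability at most $1/M$, by the first required event. Consider a heavy leaf of level $J$, with centre $c$. Property (a) gives $s_c\ge-\varepsilon_J$ on $K_J$, and the leaf is returned only if $s_c\le\varepsilon_J$. This cannot happen on $(1-t)o+tK_J$ when $0<t<(1-\varepsilon_J)/(1+\varepsilon_J)$. Its probability is thus at most $2(d+1)\varepsilon_J\le1/M$. All leaves together weigh at most $M$, so heavy leaves contribute expected weight at most $1$. This proves part 2.

While the required events hold, building a level uses $2qM$ random queries and $2^{O(d)}M$ evaluations of $\Delta$, each of cost $O(qd)$. The expected total is $2^{O(d)}qM(J+1)^2=2^{O(d)}nL^4$. After a failure, there are still at most $M$ nodes and edges per level, so the cost is at most $M$ times this bound. Failure has probability at most $1/M$, which proves the preprocessing bound. ∎

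## Appendix D: proof of Proposition 3.1

Put $m=7(S+3)\le n$ and $\ell=\lfloor n/m\rfloor$. Choose $m$ pairs of caps of the disc, with disjoint interiors and areas of order $m^{-3}$. Form $m$ blocks of $\ell$ observations. In block $k$, one observation in a uniformly random position removes one cap of pair $k$, selected by a uniform bit. All these choices are independent. Every other constraint contains the whole disc.

With $N=O(m^3\log m)$ exact draws, every remaining cap is hit with probability at least $3/4$. This reveals all $m$ bits. Suppose that on every dataset a draw reads at most $m\ell/(400N)$ observations on average. By Markov's inequality, the bits are recovered using at most $m\ell/100$ reads with probability at least $1/2$. Guessing the summary gives an algorithm with no summary that succeeds within this budget with probability at least $2^{-S-1}$.

For such an algorithm, we can defer the choice of positions. The numbers of distinct reads needed to find the special observations are then independent and uniform on $\{1,\dots,\ell\}$. To find at least $m/2$ of them within the budget, at least $m/4$ of these numbers must be at most $\ell/25$. This has probability at most $2^m25^{-m/4}\le0.9^m$.

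If fewer than $m/2$ are found, the unseen bits are all guessed with probability at most $2^{-m/2}$. The success probability is therefore at most $2\cdot0.9^m<2^{-S-1}$, a contradiction. Since $m\ell\ge n/2$, the result follows. ∎

## Appendix E: proof of Proposition 5.1

Let $\mu$ be the standard Gaussian measure and put $c_1=1/20000$. Suppose that $\mathcal A\subset\{\pm1\}^d$ has uniform measure at least $e^{-c_1d}$, and let $\theta\sim\mu$. By the bounded differences inequality, $\operatorname{sign}\theta$ is within Hamming distance $d/100$ of $\mathcal A$, except with probability at most $e^{-c_1d}$. Also $\|\theta\|_1\ge0.7d$ and $\|\theta\|_2\le2\sqrt d$, except with exponentially small probability. On these events, for $C$ large enough,
$$\max_{a\in\mathcal A}a^T\theta\ge\|\theta\|_1-2\sqrt{d/100}\,\|\theta\|_2\ge0.3d>b.$$
There is therefore an absolute $c_2>0$ with the following property. If $\mu(G)>e^{-c_2d}$, then a uniform $a\in\{\pm1\}^d$ satisfies $G\subset\{a^T\theta\le b\}$ with probability less than $e^{-c_1d}$. Call a string *wide* if its set has measure above $e^{-c_2d}$.

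Draw the $a_i$ independently and uniformly. For $C$ large, the set of a fixed wide string is contained in at least $k$ constraints with probability at most $n^ke^{-c_1dk}\le e^{-c_1dk/2}$. For strings of length $\ell$, take $k=\lceil4\ell/(c_1d)\rceil$. Since $\sum_{\ell\ge1}2^\ell e^{-2\ell}<1$, there is a dataset on which every wide string of length $\ell$ clears fewer than $4\ell/(c_1d)$ observations.

Each constraint is violated with $\mu$-probability at most $1/(2n)$, so $\pi\le2\mu$. If $c\le c_2/2$, the sets of the stored strings that are not wide have total posterior mass at most $2e^{(c-c_2)d}\le1/2$. With probability at least $1/2$, all $n$ observations must therefore be cleared by wide strings. These have total length at least $c_1nd/4$. Taking $c=\min(c_2/2,c_1/8)$ completes the proof. ∎
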